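# Optimal Rates for Online Learning in Optimistic Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

With $n$ node expansions per step, optimistic planning has regret $O(n^{-1/\beta})$, where $\beta$ measures the difficulty of the search. We determine how far this regret can be reduced by learning a value function during $T$ steps of closed-loop control. The only assumption linking the approximator to the system is that it can represent the optimal value function. If its sequential fat-shattering dimension at scale $\alpha$ is $O(\alpha^{-\nu})$, the optimal worst-case average regret is $n^{-1/\beta}T^{-1/\max\{1,\beta,\nu\}}$, up to subpolynomial factors. The upper bound follows from a multilevel reduction of planning to online regression, valid for deterministic and stochastic systems. The lower bound holds for all planners, at every $\beta>0$ that deterministic systems can have. We also obtain the optimal exponents for neural networks and kernel methods. Finally, we show that an approximator permits vanishing regret at a fixed budget, on all the systems it represents, exactly when it is online learnable.

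**Keywords:** Markov decision processes, optimistic planning, online learning, function approximation, minimax regret.

## 1. Introduction

Optimistic planning (OP) controls a Markov decision process (MDP) by growing a lookahead tree at every step [1, 2, 3]. After $n$ node expansions its action is $O(n^{-1/\beta})$-optimal, where $\beta$ describes how many solutions are nearly optimal. This guarantee is the same at the millionth step as at the first.

Buşoniu, Daniels and Babuška [4] proposed to train a function approximator on the values computed in earlier trees, and to use it at the leaves of later ones. They observed large gains with neural networks and kernel methods. Their analysis covers a single step: in the deterministic case, an approximator with uniform error $\varepsilon$ gives regret at most $\varepsilon+\gamma^d/(1-\gamma)$, where $d$ is the depth reached. They leave open the behavior over many steps. The underlying question is how much experience is worth to a planner with a fixed budget, and which approximators can exploit it.

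We answer this question in three parts. First, we show how to turn an online regression method into a planner that makes at most $n$ expansions at every step. If the optimal value function lies in a class of sequential fat-shattering dimension $O(\alpha^{-\nu})$, the average regret over $T$ steps is at most of order

$$n^{-1/\beta}\;T^{-1/\max\{1,\beta,\nu\}+o(1)}. \tag{1}$$

For a neural network with $W$ parameters and $\beta\ge1$, the rate is $(W/nT)^{1/\beta}$. It is as if every decision received the budget of the entire experiment, divided by $W$. Second, we prove that no planner improves these exponents. Third, we prove that online learnability is necessary and sufficient for vanishing regret at a fixed budget. Statistical learnability is not enough, even though the planner can simulate its own future.

Earlier guarantees for combined learning and search use additional structure. Real-time dynamic programming with lookahead has been analyzed for episodic problems with finitely many states or state abstractions [5]. The analysis of feedback-based tree search [6] uses fixed sampling distributions. Simulator-based algorithms that need only realizability of an optimal value function assume linear features [7], bounded eluder dimension [8], or coverability [9]. Trajectory trees [10] handle general policy classes, but build complete trees offline. To our knowledge, (1) is the first tight rate for general approximators along a single trajectory with a hard budget per step.

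Several ingredients are borrowed. Searching again from old states to obtain training targets is used in MuZero Reanalyse [11]. Running expensive computations rarely and cheap ones often is the principle of multilevel Monte Carlo [12]. We also use random label requests [13], alternating learners for delayed feedback [14], and online regression techniques credited where they appear. The contributions are the multilevel reduction, the matching lower bound and the characterization.

Section 2 gives the background. Section 3 presents and analyzes the algorithm, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Background

### 2.1. Problem Setting

The MDP has state space $X$, $K\ge2$ actions, rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. Each action has at most $M$ possible successors. Write $V^*$ and $Q^*$ for the optimal value functions, and $V_{\max}=1/(1-\gamma)$. An *expansion* of a state returns the successors, probabilities and rewards of all its actions.

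At step $k$, a *planner* observes $x_k$, makes at most $n$ expansions, and applies an action $u_k$. It may expand any state that it has visited or obtained from an earlier expansion. It may randomize and remember everything. Only expansions count towards the budget. Performance is measured by the average simple regret

$$\mathcal R_T=\frac1T\,\mathrm E\sum_{k=0}^{T-1}\big[V^*(x_k)-Q^*(x_k,u_k)\big].$$

The letters $C$ and $c$ denote positive constants, independent of $n$ and $T$, which may change between occurrences.

### 2.2. Optimistic Planning

For a node $z$ of a planning tree, let $x(z)$ be its state and $d(z)$ its depth. Let $P(z)$ be the product of the probabilities on the path to $z$, and $L(z)$ the discounted sum of the rewards on this path. The *weight* of $z$ is $w(z)=P(z)\gamma^{d(z)}$.

A *tree policy* $h$ starts at the root and selects one action at each inner node that it reaches. Denote its leaves by $\mathcal L(h)$. For $V:X\to[0,V_{\max}]$, define

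$$L(h)=\sum_{z\in\mathcal L(h)}P(z)L(z),\qquad w(h)=\sum_{z\in\mathcal L(h)}w(z),\qquad v_V(h)=L(h)+\sum_{z\in\mathcal L(h)}w(z)V(x(z)).$$

On a tree rooted at $x$, the Bellman equation gives $\max_h v_{V^*}(h)=V^*(x)$. It also gives $v_{V^*}(h)\le Q^*(x,u)$ whenever $h$ begins with $u$.

We use the algorithm of [2], which reduces to that of [1] for deterministic systems, with the leaf bound doubled. The root is expanded first. After the $i$th expansion, find a policy $h_i^\dagger$ maximizing $L(h)+2V_{\max}w(h)$, and select its heaviest leaf $z_i$ for the next expansion. Ties are broken in a fixed way.

Among the trees obtained after $1,\dots,m$ expansions from $x$, let $\mathcal T(x,m)$ be one with the smallest $w(h_i^\dagger)$. Let $Z(x,m)$ be the set of its leaf states, so that $|Z(x,m)|\le KMm$. Define

$$\delta_m(x)=2\min_{i\le m}w(h_i^\dagger),\qquad b_m(x;V)=\max_{h\text{ on }\mathcal T(x,m)}v_V(h).$$

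Thus $b_m(x;V)$ is the root value backed up from leaf values $V$, as in [4]. Doubling the bound makes this backup contract the error of every $V$, although the tree is built without reference to $V$.

**Lemma 1.** *Let $V:X\to[0,V_{\max}]$, and let $e$ be the maximum of $|V-V^*|$ on $Z(x,m)$. Let $u$ be the first action of a policy attaining $b_m(x;V)$. Then*

$$|b_m(x;V)-V^*(x)|\le\delta_m(x)\,e,\qquad V^*(x)-Q^*(x,u)\le2\delta_m(x)\,e.$$

*Proof:* Let $h^\dagger$ be the optimistic policy of $\mathcal T(x,m)$, and let $h$ maximize $v_V$. Then

$$L(h)+V_{\max}w(h)\ge v_V(h)\ge L(h^\dagger),\qquad L(h)+2V_{\max}w(h)\le L(h^\dagger)+2V_{\max}w(h^\dagger).$$

Subtracting gives $w(h)\le2w(h^\dagger)=\delta_m(x)=:\delta$. The same holds for a maximizer $h^*$ of $v_{V^*}$. Hence

$$V^*(x)-\delta e\le v_V(h^*)\le v_V(h)\le v_{V^*}(h)+\delta e\le Q^*(x,u)+\delta e\le V^*(x)+\delta e,$$

which proves both claims. ■

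We say that the system has *exponent* $\beta>0$, with constant $C_0$, if

$$\delta_m(x)\le C_0m^{-1/\beta}\quad\text{for all }x\in X,\ m\ge1. \tag{2}$$

The next lemma relates this to the branching factor of [1], and shows that (2) always holds for some $\beta$. In a deterministic tree rooted at $x$, call $z$ *near-optimal* if $L(z)+\gamma^{d(z)}V^*(x(z))\ge V^*(x)-\gamma^{d(z)}V_{\max}$.

**Lemma 2.** *(i) Suppose that a deterministic system has, from every root, at most $C\kappa^d$ near-optimal nodes at each depth $d$, where $1<\kappa\le K$. Then it has exponent $\log\kappa/\log(1/\gamma)$.*

*(ii) Every system satisfies (2) with $\beta$ and $C_0$ depending only on $K,M,\gamma$.*

*Proof:* The selected leaves $z_1,\dots,z_m$ are distinct.

(i) Each satisfies $L(z_i)+2\gamma^{d(z_i)}V_{\max}\ge V^*(x)$, because the leaf on an optimal path does. Fix an integer $l$ with $\gamma^l\le1/2$. The ancestor $l$ levels above $z_i$, if there is one, is near-optimal. So at most $CK^l\kappa^d$ selected leaves have depth $d$. Their largest depth $d$ therefore satisfies $m\le C\kappa^{d}$, and $\delta_m(x)=2\gamma^d\le Cm^{-1/\beta}$.

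(ii) Let $D$ be the least integer with $\gamma^D\le\delta_m(x)/4$. Then $w(h_i^\dagger)\ge2\gamma^D$ for each $i$. The leaves of $h_i^\dagger$ at depth at least $D$ have total weight at most $\gamma^D$, and there are at most $M^D$ other leaves. Thus $w(z_i)\ge(\gamma/M)^D$, so $d(z_i)\le D':=D\log(M/\gamma)/\log(1/\gamma)$. It follows that $m\le(KM)^{D'+1}$, which is polynomial in $1/\delta_m(x)$. ■

### 2.3. Online Regression

An approximator is a class $\mathcal G$ of functions on $X$. Its approximation error is

$$\varepsilon=\inf_{g\in\mathcal G}\sup_{x\in X}|g(x)-V^*(x)|.$$

A *learner* is a deterministic procedure that holds a function $\hat V_s:X\to[0,V_{\max}]$, and updates it after receiving a pair $(x_s,y_s)\in X\times[0,V_{\max}]$. For $q\ge1$, call it a *$(q,A,B)$-learner* for $\mathcal G$ if every sequence of at most $T$ pairs and every $g\in\mathcal G$ satisfy

$$\sum_s|\hat V_s(x_s)-y_s|^q\le A\sum_s|g(x_s)-y_s|^q+B. \tag{3}$$

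Consider a complete binary tree whose inner nodes carry labels $(x,s)\in X\times\mathbb R$. It is *$\alpha$-shattered* if, for every root-to-leaf path, some $g\in\mathcal G$ has $g(x)\ge s+\alpha$ wherever the path turns right, and $g(x)\le s-\alpha$ wherever it turns left. The *sequential fat-shattering dimension* $\mathrm{sfat}_\alpha(\mathcal G)$ is the supremum of the depths of such trees. Following [15], a bounded class is *online learnable* if this dimension is finite for all $\alpha>0$.

## 3. Multilevel Learning for Optimistic Planning

### 3.1. Algorithm

Training targets computed from an approximator inherit its errors at the leaves, and nothing forces those errors to decrease. We therefore train a sequence of approximators. Level $0$ is responsible for the leaves of the tree used for acting. Its targets come from small trees grown at these leaves. Level $1$ is responsible for the leaves of those trees, and so on. Deeper levels cost more to train, but by Lemma 1 they can be less accurate, so they are trained less often.

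Fix $n\ge2$ and an integer $m\ge1$, and put

$$n_0=\lfloor n/2\rfloor,\qquad \lambda=2KMm,\qquad \tau_i=2\lambda^{i+1}.$$

The states assigned to each level at step $k$ are

$$Z_{0,k}=Z(x_k,n_0),\qquad Z_{i+1,k}=\bigcup_{x\in Z_{i,k}}Z(x,m).$$

Most of these sets are never computed.

Level $i$ divides time into consecutive blocks of length $\tau_i$. It keeps two copies of the learner, one for even blocks and one for odd blocks. Let $\hat V_{i,k}$ be the function held at step $k$ by the copy assigned to the current block.

A *level-$i$ review* of step $k$ computes $Z_{i,k}$ and the targets

$$y(x)=b_m(x;\hat V_{i+1,k}),\qquad x\in Z_{i,k}.$$

It returns the single pair $(x,y(x))$ that maximizes $|\hat V_{i,k}(x)-y(x)|$. A review uses the functions as they were at step $k$.

**Algorithm 1** OP with multilevel learning (ML-OP)

*Input:* budget $n$, tree size $m$, a learner. For $k=0,1,\dots,T-1$:

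1. Build $\mathcal T(x_k,n_0)$ and choose the first action of a policy attaining $b_{n_0}(x_k;\hat V_{0,k})$.
2. Find the $i$ for which $k+1$ is an odd multiple of $2^i$. Spend up to $n_0$ expansions on the pending level-$i$ review, if any. If it finishes, give its pair to the copy assigned to the reviewed block.
3. For each level whose block ends at $k$, draw a step of that block uniformly and independently, and make its review pending.
4. Apply the chosen action.

Each step uses at most $n$ expansions. To see that reviews finish in time, put $\mu=KMm\ge2$. Since $|Z_{l,k}|\le KMn_0\mu^l$, a level-$i$ review costs at most

$$n_0+m\sum_{l=0}^i|Z_{l,k}|\le2n_0\mu^{i+1}$$

expansions. Every level-$i$ block contains $\tau_i/2^{i+1}=2\mu^{i+1}$ steps that work on level $i$. So the review of a block finishes during the next block, before its copy is used again.

### 3.2. Analysis

Define the true error of level $i$ and its disagreement with the targets:

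$$E_{i,k}=\max_{x\in Z_{i,k}}|\hat V_{i,k}(x)-V^*(x)|,\qquad \Delta_{i,k}=\max_{x\in Z_{i,k}}|\hat V_{i,k}(x)-b_m(x;\hat V_{i+1,k})|.$$

For a random sequence $Y=(Y_k)$, write $\|Y\|=\big(\frac1T\mathrm E\sum_{k<T}|Y_k|^q\big)^{1/q}$.

**Lemma 3.** *Assume (2) and (3), and put $\delta=C_0m^{-1/\beta}$ and $a=1+A^{1/q}$. For every level $i$,*

$$\|E_i\|\le a\big(\varepsilon+\delta\|E_{i+1}\|\big)+\left(\frac{\tau_i(2B+V_{\max}^q)}{T}\right)^{1/q}. \tag{4}$$

*Proof:* For $x\in Z_{i,k}$, the leaf states of $\mathcal T(x,m)$ belong to $Z_{i+1,k}$. By Lemma 1, the target at $x$ is within $\delta E_{i+1,k}$ of $V^*(x)$. In particular,

$$E_{i,k}\le\Delta_{i,k}+\delta E_{i+1,k}. \tag{5}$$

Let $k_s$ be the step drawn from the $s$th complete level-$i$ block. Its pair is well defined even if the review is unfinished at time $T$. During block $s$, the assigned copy has received exactly the pairs of blocks $s-2,s-4,\dots$. Its prediction error on the pair of block $s$ is therefore $\Delta_{i,k_s}$. Applying (3) to both copies, and taking the infimum over $g$, gives on every run

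$$\sum_s\Delta_{i,k_s}^q\le A\sum_s(\varepsilon+\delta E_{i+1,k_s})^q+2B.$$

For all $k$ in block $s$, the quantities $\Delta_{i,k}$ and $E_{i+1,k}$ are determined before $k_s$ is drawn. Taking expectations thus replaces each sampled term by its block average. Multiply by $\tau_i/T$, and bound $\Delta_{i,k}$ by $V_{\max}$ on the final incomplete block. This yields

$$\|\Delta_i\|^q\le A\|\varepsilon+\delta E_{i+1}\|^q+\tau_i(2B+V_{\max}^q)/T.$$

Take $q$th roots, and use (5) and the triangle inequality. ■

We can now state the main upper bound.

**Theorem 1.** *Let the system have exponent $\beta$, and let ML-OP use a $(q,A,B)$-learner with $1\le B\le T$. With $m=\lceil e^{\sqrt{\log(T/B)}}\rceil$,*

$$\mathcal R_T\le Cn^{-1/\beta}\left[\varepsilon+\left(\frac BT\right)^{1/\max\{q,\beta\}}e^{C\sqrt{\log(T/B)}}\right].$$

*If $q>\beta$, a sufficiently large constant $m$ gives this bound without the exponential factor. The constants depend only on $K,M,\gamma,\beta,C_0,q,A$.*

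*Proof:* By Lemma 1, the regret at step $k$ is at most $2C_0n_0^{-1/\beta}E_{0,k}$. Jensen's inequality gives $\mathcal R_T\le Cn^{-1/\beta}\|E_0\|$.

Put $t=B/T$ and $\bar q=\max\{q,\beta\}$. Let $I\ge0$ be the least integer with $\lambda^It\ge1$. For $i<I$ we have $\lambda^it<1$, so the last term of (4) is at most

$$C(\lambda^{i+1}t)^{1/q}\le C\lambda(\lambda^it)^{1/\bar q}.$$

Also $\|E_I\|\le V_{\max}\le V_{\max}(\lambda^It)^{1/\bar q}$. Iterating (4),

$$\|E_0\|\le a\varepsilon\sum_{i<I}(a\delta)^i+C\lambda\,t^{1/\bar q}\sum_{i=0}^I\big(a\delta\lambda^{1/\bar q}\big)^i,\qquad a\delta\lambda^{1/\bar q}\le Cm^{1/\bar q-1/\beta}.$$

If $q>\beta$, a large constant $m$ makes the ratios of both sums at most $1/2$. This proves the second claim.

For the first claim, the chosen $m$ gives $I\le1+\sqrt{\log(1/t)}$, and the ratio of the second sum is bounded by a constant. So $\lambda$ times that sum is at most $Ce^{C\sqrt{\log(1/t)}}$. The first sum is at most $2$ if $a\delta\le1/2$. Otherwise $m$ is bounded by a constant, and then so are $I$ and the first sum. ■

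*Remarks:* The first choice of $m$ requires no knowledge of $\beta$, $C_0$ or $\varepsilon$. The approximation error is multiplied by the planning rate, whereas in [4] it is added. Since $E_{0,k}\le V_{\max}$, every step retains the OP guarantee $Cn^{-1/\beta}$, however badly learning goes. This also covers the case $B>T$. □

### 3.3. Learning Methods

**General classes.** Every online learnable class has a suitable learner. The construction combines known techniques: the standard optimal algorithm [16, 15], splitting of version spaces to tolerate wrong labels [17], and aggregation across scales [18]. We include a proof to obtain the exact form (3).

**Lemma 4.** *Let $\mathcal G$ be online learnable, with values in $[0,V_{\max}]$, and put $\alpha_j=2^{-j}V_{\max}$. For all $q\ge1$ and $J\ge1$, there is a $(q,A,B)$-learner with*

$$A=10\cdot16^q,\qquad B=5\cdot16^q\Big(T\alpha_J^q+\sum_{j=1}^J\alpha_j^q\,\mathrm{sfat}_{\alpha_j}(\mathcal G)\Big).$$

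*Proof:* First fix a scale $\alpha$, and give the empty class dimension $-1$. For nonempty $G\subseteq\mathcal G$, let $G_{x,y}=\{g\in G:|g(x)-y|\le\alpha\}$. Consider the labels $y$ for which $G_{x,y}$ has the same dimension as $G$. Any two differ by less than $4\alpha$. Otherwise their shattered trees could be joined under a root labeled by $x$ and their midpoint, giving a deeper tree shattered by $G$. Let $G$ predict one such label at $x$, or $0$ if there is none. Call an error larger than $4\alpha$ a *mistake*. After a mistake on $(x,y)$, the class $G_{x,y}$ has smaller dimension than $G$.

Keep a weighted list of classes, initially $\mathcal G$ with weight $1$, and predict a weighted median of their predictions. When the median makes a mistake, replace every mistaken $G$ by $G$ and $G_{x,y}$, each with a quarter of its weight, and discard empty classes. The mistaken classes carry at least half of the weight, so the total weight is multiplied by at most $3/4$.

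Fix $g\in\mathcal G$, and let $N_\alpha$ count the pairs with $|g(x_s)-y_s|>\alpha$. Follow a class containing $g$, passing to $G_{x,y}$ at a split whenever it contains $g$. This class splits at most $\mathrm{sfat}_\alpha(\mathcal G)+N_\alpha$ times. Its weight cannot exceed the total, and $\log4/\log(4/3)<5$. So the median makes at most $5(\mathrm{sfat}_\alpha(\mathcal G)+N_\alpha)$ mistakes.

Now run this procedure at the scales $\alpha_1,\dots,\alpha_J$. Let $I_0=[0,V_{\max}]$, and let $I_j$ be the closed interval of radius $4\alpha_j$ around the prediction at scale $j$. Predict a point in the last nonempty intersection $I_0\cap\dots\cap I_j$. If no scale makes a mistake, the error is at most $8\alpha_J$. If $j$ is the first to make one, the error is at most $8\alpha_{j-1}=16\alpha_j$. The total loss is therefore at most

$$T(8\alpha_J)^q+5\sum_{j=1}^J(16\alpha_j)^q\big(\mathrm{sfat}_{\alpha_j}(\mathcal G)+N_{\alpha_j}\big).$$

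Finally, summing a geometric series gives $\sum_j\alpha_j^qN_{\alpha_j}\le2\sum_s|g(x_s)-y_s|^q$. ■

**Corollary 1.** *If the system has exponent $\beta$ and $\mathrm{sfat}_\alpha(\mathcal G)=O(\alpha^{-\nu})$, then ML-OP achieves*

$$\mathcal R_T\le Cn^{-1/\beta}\Big[\varepsilon+T^{-1/\max\{1,\beta,\nu\}}e^{C\sqrt{\log T}}\Big].$$

*The exponential factor can be removed if $\nu>\max\{1,\beta\}$.*

*Proof:* Take $q=\max\{1,\beta,\nu\}$ and $\alpha_J$ of order $T^{-1/q}$. Then $B=O(\log 2T)$, and Theorem 1 applies. For the last claim, take $\max\{1,\beta\}<q<\nu$ and $\alpha_J$ of order $T^{-1/\nu}$, so that $B=O(T^{1-q/\nu})$. ■

**Neural networks.** Suppose that $\mathcal G$ has $W$ parameters in $[-\Lambda,\Lambda]$, where $\Lambda\ge2$. Suppose also that its output, clipped to $[0,V_{\max}]$, is $\Lambda$-Lipschitz in the parameters for the maximum norm. Functions realizing different paths of a shattered tree are $2\alpha$ apart in the uniform norm. A grid on the parameters therefore gives $\mathrm{sfat}_\alpha(\mathcal G)=O(W\log(2+\Lambda/\alpha))$. Lemma 4, with $q=\max\{1,\beta\}$ and large $J$, gives $B=O(W\log\Lambda)$.

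**Kernel methods.** Let $\mathcal G$ be $V_{\max}/2$ plus the unit ball of a reproducing kernel Hilbert space, with kernel satisfying $\mathsf k(x,x)\le1$. Use the Widrow–Hoff rule [19]: start from $V=V_{\max}/2$, and update $V\leftarrow V+e\,\mathsf k(x,\cdot)$, where $e=y-V(x)$. For $g\in\mathcal G$ and $\xi=y-g(x)$, the squared Hilbert norm of $V-g$ increases by at most

$$2e(\xi-e)+e^2\le2\xi^2-e^2/2.$$

Summing, and clipping the predictions, gives a $(2,4,2)$-learner. With it, ML-OP needs a number of arithmetic operations and kernel evaluations polynomial in $n$ and $T$.

Table 1 collects the resulting rates.

**Table 1:** Average regret when $V^*\in\mathcal G$, up to factors $(nT)^{o(1)}$

| Approximator | Average regret |
|---|---|
| Dimension $O(\alpha^{-\nu})$ | $n^{-1/\beta}\,T^{-1/\max\{1,\beta,\nu\}}$ |
| Network with $W\le T$ parameters, $\Lambda=\mathrm{poly}(nT)$ | $n^{-1/\beta}\,(W/T)^{1/\max\{1,\beta\}}$ |
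| Kernel unit ball | $n^{-1/\beta}\,T^{-1/\max\{2,\beta\}}$ |

## 4. Lower Bounds

Throughout this section, each visited state is expanded for the planner free of charge. This can only help it. There are then at most $n+1$ expansions per step, and observed transitions reveal nothing further about the system.

### 4.1. Deterministic Case: Optimality of the Rates

Single-step lower bounds hide a reward in one leaf of a tree [1, 3]. We arrange $D$ such trees in a cycle, so that $D$ controls how often a discovery can be reused.

**Theorem 2.** *Fix $K\ge2$, $\gamma$, and $0<\beta\le\log K/\log(1/\gamma)$. For all integers $n\ge1$ and $1\le D\le T$, and all $0<\eta\le1/4$, there is a family of deterministic systems on a common finite state space with the following properties.*

*(a) Each has exponent $\beta$, with a constant depending only on $K,\gamma,\beta$.*

*(b) For some $H\le C\log(2nT)$, the function $V^*-V_{\max}/2$ takes each of the values $\eta,\eta\gamma,\dots,\eta\gamma^{H-1}$ at exactly $D$ states, and vanishes elsewhere. Across the family, it has at most one nonzero value at any given state.*

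*(c) Every planner, even one that knows the family and may expand arbitrary states, satisfies on some member*

$$\mathcal R_T\ge\frac{c\,\eta}{\log^{1+1/\beta}(2nT)}\;n^{-1/\beta}\left(\frac DT\right)^{1/\max\{1,\beta\}}.$$

*Proof:* Put $\theta=\beta\log(1/\gamma)/\log K\in(0,1]$. Let $r=\lceil T/D\rceil$ if $\beta\ge1$, and $r=1$ otherwise. Take the least $j\ge1$ such that $N=K^j$ and $H=\lceil j/\theta\rceil$ satisfy $N\ge12r(n+1)(H+1)$. Then

$$H\le C\log(2nT),\qquad N\le12Kr(n+1)(H+1),\qquad \gamma^H\ge\gamma N^{-1/\beta}. \tag{6}$$

*The systems.* The states form $D$ trees of depth $H$. At the depths $\lfloor l/\theta\rfloor$, $0\le l<j$, the nodes *branch*: the $K$ actions lead to distinct children. At all other nodes the actions share one successor. For a leaf, this successor is the root of the next tree in cyclic order. Each tree has $N$ leaves, one of which is *marked*. The family consists of all choices of marks, and $x_0$ is a root.

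At nonbranching nodes, every action except the first pays $0$. All other rewards are $1/2$, with two exceptions: root actions pay $1/2-\eta\gamma^H$, and the first action at a marked leaf pays $1/2+\eta$.

Substitution in the Bellman equation shows that $V^*=V_{\max}/2+\eta\gamma^{H-d}$ at depth $d\ge1$ on the path to a mark, and $V^*=V_{\max}/2$ elsewhere. This proves (b). A root action leading away from the mark has regret $\eta\gamma^H$.

For (a), a zero-reward action at depth $l$ of a planning tree loses at least $\gamma^l/2$. The path to a near-optimal node can therefore use such actions only in its last $\log(2V_{\max})/\log(1/\gamma)$ moves. Branching times along a trajectory are integer parts of numbers spaced at least $1/\theta$ apart, so any $d$ consecutive steps contain at most $\theta d+1$ of them. There are thus at most $CK^{\theta d}$ near-optimal nodes at depth $d$, and Lemma 2(i) applies.

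*The regret.* Draw the marks independently and uniformly. Consider the first $S=\min\{rD,\lceil T/(H+1)\rceil\}$ root decisions. They occur before time $T$, and at most $r$ of them concern any one tree. Up to the last of them, the planner makes at most $U=(n+1)S(H+1)$ expansions.

Call a tree *exposed* once its mark, or more than $N/4$ of its leaves, has been expanded. In an unexposed tree, the mark is conditionally uniform over at least $3N/4$ leaves. So an expansion there finds the mark with probability at most $4/(3N)$. The expected number of exposed trees is at most

$$\frac{4U}N+\frac{4U}{3N}\le\frac{6U}N\le\frac S{2r}.$$

In expectation, at least $S/2$ of the decisions are therefore made in unexposed trees. Each of these is correct with conditional probability at most $(N/K)/(3N/4)\le2/3$. Averaged over the marks,

$$\mathcal R_T\ge\frac{S\eta\gamma^H}{6T}.$$

If $\beta\ge1$, then $S\ge T/(H+1)$ and $r\le2T/D$. If $\beta<1$, then $S\ge D/(H+1)$ and $r=1$. In both cases (6) gives (c). ■

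**Corollary 2.** *For $0<\beta\le\log K/\log(1/\gamma)$ and $\nu>0$, each rate in Table 1 is optimal up to $(nT)^{o(1)}$, in the worst case over approximators of the stated type. For networks this holds whenever $C\log(2nT)\le W\le T$, already with one hidden ReLU layer.*

*Proof:* For the first row, let $\mathcal G$ consist of the optimal value functions of the family. By (b), the states on the rightmost path of an $\alpha$-shattered tree are distinct, and a single function exceeds $V_{\max}/2$ by at least $2\alpha$ at all of them. Hence

$$\mathrm{sfat}_\alpha(\mathcal G)\le D\,\big|\{l\ge0:\eta\gamma^l\ge2\alpha\}\big|\le CD(\eta/\alpha)^\nu.$$

This is at most $\alpha^{-\nu}$ for $\eta=cD^{-1/\nu}$. Take the larger of the bounds (c) for $D=1$ and $D=T$.

For networks, place the $\mathrm{poly}(nT)$ states at consecutive integers. Each of the $DH$ spikes in (b) is represented by three ReLU units. Take $\eta=1/4$ and $D$ of order $W/\log(2nT)$.

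For kernels, use $\mathsf k(x,x')=\mathbf 1[x=x']$. The squared norm of $V^*-V_{\max}/2$ is at most $D\eta^2/(1-\gamma^2)$. Take $\eta=cD^{-1/2}$, again with $D=1$ or $D=T$. ■

*Remarks:* Let $N_{\rm tot}=nT$ be the total budget and $q=\max\{1,\beta,\nu\}$. The optimal rate is $N_{\rm tot}^{-1/q}\,n^{-(1/\beta-1/q)}$. When $\beta\ge\max\{1,\nu\}$, only the total budget matters. Otherwise, search at decision time has additional value, and trades against the total budget by a power law. A tradeoff of this form was observed empirically for board games in [20]. □

### 4.2. Stochastic Case: Necessity of Online Learnability

The previous bounds concern the worst class of a given size. We now give a result for every individual class $\mathcal G$ with values in $[0,V_{\max}]$, allowing known transformations of its input and output.

A *representation* assigns to each state $x$ of some state space an input $\zeta(x)$ of $\mathcal G$, and a monotone 1-Lipschitz map $\phi_x:[0,V_{\max}]\to[0,V_{\max}]$. The planner knows both. A system is *represented* if $V^*(x)=\phi_x(g(\zeta(x)))$ for some $g\in\mathcal G$ and all $x$.

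The usual adversary from online learning does not apply here. Its next input reveals the previous label, so a planner could read the label by simulating one step ahead. Our construction makes wrong continuations look like correct ones for many steps.

**Theorem 3.** *Fix $K,M\ge2$ and $\gamma$.*

*(a) If $\mathcal G$ is online learnable, ML-OP with $n=2$ achieves $\mathcal R_T\to0$, uniformly over all representations and represented systems.*

*(b) Otherwise, for every $n$ there is $c_n>0$ with the following property. For every sufficiently large $T$, there is a representation under which every planner has $\mathcal R_T\ge c_n$ on some represented system.*

*Proof:* (a) Consider a label $(x,s)$ in a tree shattered by the transformed class. By continuity, $s=\phi_x(s')$ for some $s'$. Replace the label by $(\zeta(x),s')$, and exchange its subtrees if $\phi_x$ is decreasing. The resulting tree is shattered by $\mathcal G$ at the same scale. So the transformation does not increase the dimension. Take $\beta$ from Lemma 2(ii) and $q>\max\{1,\beta\}$. In Lemma 4, let $J$ grow slowly enough that $B/T\to0$, and apply Theorem 1.

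(b) Fix $\alpha$ with $\mathrm{sfat}_\alpha(\mathcal G)=\infty$.

*Step 1: extracting thresholds.* We adapt a classical argument, presented for binary classes in [21]. If the inner nodes of a complete binary tree of depth $a+b-1$ are colored red and blue, it contains a red embedded complete tree of depth $a$ or a blue one of depth $b$. Here an embedding preserves left and right descendants. This follows by induction, applied to the two subtrees of the root. Embedded subtrees of shattered trees are shattered.

Take a very deep shattered tree and any $g\in\mathcal G$. Color $(\zeta,s)$ red if $g(\zeta)\ge s$, and blue otherwise. Pass to a monochromatic embedded tree of at least half the depth, and record $g$, the color and the root label $(\zeta,s)$. If the color is red, continue with the left subtree and the functions that are at most $s-\alpha$ at $\zeta$. If it is blue, continue with the right subtree and the functions that are at least $s+\alpha$. Repeat, and keep the records of the more frequent color.

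This gives arbitrarily long sequences $g_i$ and $(\zeta_i,s_i)$. Define $\psi_j(y)$ as $(s_j-y)/\alpha$ in the red case and $(y-s_j)/\alpha$ in the blue case, clipped to $[0,1]$. Then

$$\psi_j(g_i(\zeta_j))=\mathbf 1[j<i]. \tag{7}$$

*Step 2: the systems.* Put

$$\ell=8(n+1),\qquad p=\frac1{4\ell},\qquad \eta=\min\{\alpha,1/2\},\qquad N=(n+1)T+1.$$

Each system is indexed by $\sigma\in\{0,1\}^{N+1}$. For a binary string $\omega$ of length at most $N$, let $j(\omega)$ be the length of its longest common prefix with $\sigma$, and put $y(\omega)=\sigma_{j(\omega)+1}$.

The actions are $0$ and $1$, duplicated if $K>2$. The states are these strings, together with *chain states* $(\omega,u,i)$ for $|\omega|<N$ and $1\le i\le\ell$. The initial state is the empty string, and strings of length $N$ are absorbing. These are never reached or expanded within $T$ steps, since an expansion increases the greatest known length by at most one. For shorter strings define

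$$\mathrm{next}(\omega,u)=\begin{cases}\omega u&\text{if }|\omega|-j(\omega)<\ell,\\ \sigma_1\cdots\sigma_{j(\omega)+1}&\text{otherwise.}\end{cases}$$

At $\omega$, action $u$ leads to $\mathrm{next}(\omega,u)$ with probability $1-p$, and to $(\omega,u,1)$ with probability $p$. A chain advances through $i=1,\dots,\ell$ under every action, and then leads to $\mathrm{next}(\omega,u)$. All rewards are $1/2$, except that leaving $(\omega,u,\ell)$ pays $1/2-\eta$ if $u\ne y(\omega)$. Therefore

$$V^*(\omega)=V_{\max}/2,\qquad V^*(\omega,u,i)=V_{\max}/2-\eta\gamma^{\ell-i}|u-y(\omega)|.$$

Choosing $u\ne y(\omega)$ at $\omega$ is a *mistake*, and has regret $p\eta\gamma^\ell$.

We have $y(\omega)=1$ exactly when the binary fraction $0.\omega1$ is smaller than $0.\sigma1$. Multiply these fractions by $2^{N+2}$ and use them as the indices in (7). Substituting (7) for $y(\omega)$ expresses $V^*$ through monotone maps that are 1-Lipschitz, since $\eta\le\alpha$. Thus all these systems are represented, under a representation that does not depend on $\sigma$.

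*Step 3: information is expensive.* Draw $\sigma$ uniformly. We disclose a growing prefix of $\sigma$ to the planner. Let $r$ be its length, initially $0$. Call an expansion *disclosing* if it is made

- at a string $\omega$ with $j(\omega)\ge r$ and $|\omega|\ge r+\ell$, or
- at a chain end $(\omega,u,\ell)$ with $j(\omega)\ge r$.

At such an expansion, extend the disclosed prefix to length $j(\omega)+1$. These conditions depend only on bits already disclosed. The outcome of every expansion is determined by the bits disclosed up to and including it. So the remaining bits stay independent and uniform. A disclosure reads new bits at most until the first disagreement with $\omega$, and hence adds at most two bits in conditional expectation.

Charge a disclosure at a chain end to the $\ell$ states of that chain. They have all been expanded, and are never charged again.

Charge a disclosure at a string $\omega$ to its prefixes of lengths $r+1,\dots,r+\ell$, using the value of $r$ before the disclosure. The second case of $\mathrm{next}$ produces only disclosed prefixes, so a string longer than $r$ can be known only if its parent has been expanded. Hence all the charged strings have been expanded. Any string charged later extends $\sigma_1\cdots\sigma_{j(\omega)+1}$, which no prefix of $\omega$ does. So these charges are also disjoint.

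There are thus at most $(n+1)T/\ell=T/8$ disclosures, and the final value of $r$ satisfies $\mathrm E\,r\le T/4$.

*Step 4: counting the steps.* Each prefix of $\sigma$ is visited at most once. Since visited states are expanded, every visited prefix is shorter than the final value of $r+\ell$. Other strings are visited only after a mistake at a prefix, and at most $\ell$ of them per such mistake. The expected time spent in chains is at most $p\ell T=T/4$. Writing $F$ for the number of mistakes,

$$T\le(T/4+\ell)+\ell\,\mathrm EF+T/4.$$

For $T\ge4\ell$ this gives $\mathrm EF\ge T/(4\ell)$. So some $\sigma$ has $\mathcal R_T\ge c_n:=\eta\gamma^\ell/(16\ell^2)$. ■

*Remarks:* Threshold functions on $[0,1]$ have one parameter and VC dimension one, but are not online learnable, so they fall under (b). Kernel balls of infinite dimension fall under (a). □

## 5. Conclusions and Future Work

Learning across $T$ steps multiplies the regret of optimistic planning by $T^{-1/\max\{1,\beta,\nu\}+o(1)}$, and no planner does better in the worst case. The improvement needs no smoothness of the dynamics, no coverage condition and no closure of the approximator under Bellman updates. Online learnability determines exactly when a fixed budget suffices for vanishing regret on all represented systems.

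The results have several limits. They concern ML-OP, and do not establish convergence of the single-approximator scheme of [4]. The budget counts model expansions, and the general learner of Lemma 4 is not computationally efficient. The upper and lower bounds differ by subpolynomial factors, and particular classes may admit faster rates than the worst class of the same dimension. Finally, for stochastic systems with $\beta>\log K/\log(1/\gamma)$, Theorem 1 holds but we have not proved a matching lower bound.
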